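# A SHARP COLUMN SPACE BOUND FOR THE CP-RANK OF COMPLETELY POSITIVE MATRICES OF GIVEN RANK

Claude

*Autonomous unpublished manuscript*

The cp-rank of a completely positive matrix $A$ is the least number of columns of a non-negative matrix $B$ with $A=BB^T$. If $A$ has rank $k\ge2$, this number is known to be at most $k(k+1)/2-1$. For $k\ge 3$ we improve the bound to $k(k+1)/2-c$, where $c$ is the number of indecomposable summands of the cone of non-negative vectors in the column space of $A$. For every $k\ge3$ and every $1\le c\le k-2$, some matrix attains the new bound. For all sufficiently large $k$ we also determine the largest cp-rank of rank $k$ matrices in every order $n\ge k$. It equals $k(k+1)/2-1$ as soon as $n>k$, and $k(k-1)/2$ for $n=k$. The threshold for $k$ is not computed.

**Keywords:** completely positive matrices, cp-rank, polyhedral cones, copositive forms, perfect matchings

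## 1. Introduction

A real $n\times n$ matrix $A$ is *completely positive* if it has a rank 1 representation $A=\sum_a b_ab_a^T$ with all $b_a\in\mathbb R^n_+$. The least number of terms is its cp-rank, $\operatorname{cpr}A$. Throughout, $k$ is the ordinary rank and $D_k=k(k+1)/2$.

Hannah and Laffey (1983) bounded the cp-rank by $D_k$. Barioli and Berman (2003) proved $\operatorname{cpr}A\le D_k-1$ for $k\ge2$, and showed that equality occurs if the order is unrestricted. Li *et al.* (2004) obtained the same bound constructively from the simplex algorithm. A better bound must therefore use more than the rank.

Later work has concentrated on $p_n$, the largest cp-rank in order $n$. Shaked-Monderer *et al.* (2015) proved $p_n\le D_n-4$ for $n\ge5$, and $p_6\le15$. The conjecture $p_n=\lfloor n^2/4\rfloor$ for $n\ge4$ (Drew *et al.*, 1994) was refuted by Bomze *et al.* (2014; 2015). Their lower bounds were raised by Schachinger (2020), and then by Lavi (2026) to $n(n-3)/2$ for odd $n\ge5$ and to one less for even $n\ge6$.

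The present paper treats singular and non-singular matrices together. Let $L$ be the column space of $A$ and $K=L\cap\mathbb R^n_+$. Let $c(A)$ be the largest $c$ such that $K$ is a sum of $c$ non-zero cones with linearly independent spans. We prove in Theorem 1 that

$$\operatorname{cpr}A\le\frac{k(k+1)}2-c(A),\qquad k\ge3.\tag{1}$$

The invariant takes values in $\{1,\dots,k-2\}\cup\{k\}$, since a pointed cone of dimension two always splits. Theorem 2 shows that (1) is sharp for all $k\ge3$ and $1\le c\le k-2$. Its case $c=1$ is the sharpness result of Barioli and Berman.

We then prescribe the order. Let $\Phi(n,k)$ be the largest cp-rank of an $n\times n$ completely positive matrix of rank $k$. Theorem 3 states that, for all sufficiently large $k$,

$$\Phi(n,k)=\begin{cases}k(k+1)/2-1,&n>k,\\ k(k-1)/2,&n=k.\end{cases}\tag{2}$$

Thus, for large $k$, a one-dimensional null space is enough to reach the Barioli–Berman bound.

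## 2. Reduction to the Boundary

The vectors of any rank 1 representation of $A$ span $L$. So the non-negative representations are exactly those with all vectors in $K$. We identify $L$ with $\mathbb R^k$. Then $K$ is a pointed polyhedral cone with interior points, and $A$ is a positive definite element of the closed convex cone $\mathrm{CP}(K)$ generated by the matrices $bb^T$, $b\in K$. Conversely, each such cone $K$ arises from a column space: map $z\in\mathbb R^k$ to the values of the facet inequalities at $z$.

The first step uses the device behind Eqn. (19) of Li *et al.* (2004), which also appears in (Shaked-Monderer *et al.*, 2013).

**Lemma 1.** *If $k\ge2$, there is a boundary point $A'$ of $\mathrm{CP}(K)$ such that every representation of $A'$ by $N$ vectors of $K$ yields one of $A$ by $N$ vectors of $K$.*

*Proof.* Choose $\ell$ with $\ell^Tb>0$ for all $b\in K\setminus\{0\}$, and put $v=A\ell\in K\setminus\{0\}$. Let $t\ge0$ be maximal with $A'=A-tvv^T\in\mathrm{CP}(K)$. Then $A'$ is a non-zero boundary point, and $A'\ell=\beta v$ with $\beta=1-t\ell^Tv$. Since $\ell^TA'\ell>0$, we have $\beta>0$. For $s\ge0$ the matrix $T=I+sv\ell^T$ maps $K$ into $K$, and

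$$TA'T^T=A'+\beta(2s+s^2\ell^Tv)\,vv^T.$$

A suitable $s\ge0$ makes this equal to $A$. ∎

## 3. Upper Bound on the CP-Rank

We first show that rescaling the summands independently saves up to $c-1$ terms. The boundary will supply the last one.

Split the vectors of $\mathbb R^k$ into $c$ blocks. For a finite family $b_a=(b_{a1},\dots,b_{ac})$ put

$$S_{ij}=\operatorname{span}_a\{b_{ai}b_{aj}^T\},\qquad d=\sum_{i\le j}\dim S_{ij}.$$

Let $G$ be the graph on the blocks in which $i\ne j$ are adjacent if $S_{ij}\neq0$. Let $\rho$ be the number of edges in a spanning forest of $G$.

A symmetric block matrix $M$ also has a graph, given by its non-zero off-diagonal blocks. Put $R_i(x)=x_i^T(Mx)_i$. For a component $C$ of this graph, the quadratic form $\sum_{i\in C}\lambda_iR_i$ involves only the blocks in $C$, and its matrix has the blocks

$$\tfrac12(\lambda_i+\lambda_j)M_{ij},\qquad i,j\in C.\tag{3}$$

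**Lemma 2.** *The blocks $b_{ai}$ can be multiplied by numbers $t_{ai}\ge0$ so that $\sum_ab_ab_a^T$ is unchanged and at most $d-\rho$ vectors remain non-zero.*

*Proof.* We use induction on $c$. Call a rescaling admissible if it preserves the sum. Rescaling can only shrink the spaces $S_{ij}$. Each lost edge lowers $d$ by at least one and $\rho$ by at most one, so $d-\rho$ does not grow. We may therefore assume that no admissible rescaling has fewer non-zero blocks. The admissible vectors $t$, indexed by the non-zero blocks, then form a compact set on which all coordinates are positive.

Suppose that for each $i$ the non-zero matrices $b_{ai}b_{ai}^T$ are linearly independent. Then there are at most $\sum_i\dim S_{ii}\le d-\rho$ non-zero vectors, as required.

Otherwise, say, $\sum_a\omega_ab_{a1}b_{a1}^T=0$, where $\omega\ne0$ and $\omega_a=0$ whenever $b_{a1}=0$. Maximize $\sum_a\omega_at_{a1}^2$ over the admissible $t$, and let $x_a$ be the rescaled vectors at a maximum. They have the same spaces $S_{ij}$. The block $(i,j)$ of the constraint takes values in $S_{ij}$. So the Lagrange multiplier rule gives $(\mu,M)\ne(0,0)$, with $M$ symmetric and $M_{ij}\in S_{ij}$, such that

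$$R_1(x_a)=\mu\,\omega_at_{a1}^2,\qquad R_i(x_a)=0\quad(i\ne1).\tag{4}$$

Assume that $M$ is block diagonal. For $i\ne1$, (4) makes $M_{ii}$ orthogonal to $S_{ii}$, so $M_{ii}=0$. Also $b_{a1}^TM_{11}b_{a1}=\mu\omega_a$. Multiplying by $\omega_a$ and summing gives $\mu=0$, and then $M_{11}=0$. This contradiction settles the case $c=1$. For $c>1$ it shows that the graph of $M$ has a component $C$ with $|C|\ge2$.

Choose $i_0\in C$, taking $i_0=1$ if $1\in C$. The forms $R_i$, $i\in C\setminus\{i_0\}$, vanish on all $x_a$. They are independent as linear functionals on $S_C=\bigoplus_{i\le j,\ i,j\in C}S_{ij}$. Indeed, the matrix (3) lies in $S_C$, so it annihilates $S_C$ only if it is zero. In that case $\lambda_i=-\lambda_j$ along all edges in $C$, and $\lambda_{i_0}=0$ forces $\lambda=0$.

Now merge the blocks in $C$ into one. For the family $x_a$ this lowers $d$ by at least $|C|-1$. It contracts a connected subset of $G$, so it lowers $\rho$ by exactly $|C|-1$. The induction hypothesis completes the proof. ∎

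The relations $R_i=0$ on the boundary, used next, are the block version of Theorems 2.1 and 5.1 of Shaked-Monderer *et al.* (2015).

**Theorem 1.** *Every completely positive matrix $A$ of rank $k\ge3$ satisfies $\operatorname{cpr}A\le D_k-c(A)$.*

*Proof.* Choose coordinates with $K=K_1\times\dots\times K_c$, $c=c(A)$. Write the matrix of Lemma 1 as $A'=\sum_ab_ab_a^T$ with $b_a\in K$. A supporting hyperplane at $A'$ gives a symmetric $M\neq0$ with $x^TMx\ge0$ on $K$ and $b_a^TMb_a=0$ for all $a$. Multiplying one block of $b_a$ by a positive number keeps it in $K$. Differentiating with respect to this number gives $R_i(b_a)=0$ for all $i$ and $a$.

Let $\delta_{ij}$ be the codimension of $S_{ij}$ among all matrices of its size, or among the symmetric ones if $i=j$. Then $d=D_k-\sum_{i\le j}\delta_{ij}$. By Lemmas 1 and 2 it suffices to show

$$\sum_{i\le j}\delta_{ij}+\rho\ge c,$$

possibly after some blocks have been merged. Let $C$ be a component of the graph of $M$ on which $M$ is not zero.

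Suppose first that the forms $R_i$, $i\in C$, are independent. Merge $C$ into one block, leaving $c'=c-|C|+1$ blocks. The new diagonal block has codimension at least $|C|$. Every non-edge of the new graph $G$ has $\delta_{ij}\ge1$, so $\sum_{i<j}\delta_{ij}+\rho\ge c'-1$. The total is at least $c$.

Suppose next that (3) vanishes for some $\lambda\ne0$. Then $\lambda_i=-\lambda_j$ along the edges, so $\lambda_i\ne0$ and $M_{ii}=0$ for all $i\in C$. Hence $C$ contains an edge $ij$. Non-negativity on $K$ gives $u^TM_{il}w\ge0$ for $u\in K_i$, $w\in K_l$, $l\in C$. So $R_i(b_a)=0$ implies $b_{ai}^TM_{ij}b_{aj}=0$, and $\delta_{ij}\ge1$.

If $G$ is connected, then $\rho=c-1$ and we are done. If $G$ has $\gamma\ge2$ components, then $\rho=c-\gamma$, and all entries of $b_ab_a^T$ between different components vanish. There are at least $\binom\gamma2\ge\gamma$ such entries above the diagonal if $\gamma\ge3$, and at least $k-1\ge2$ if $\gamma=2$. This proves the inequality in all cases. ∎

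## 4. Sharpness for a Given Number of Summands

Both of our constructions use the finite zero principle of Bomze *et al.* (2014), here restricted to a subspace.

**Lemma 3.** *Let $K=L\cap\mathbb R^n_+$ with $\dim L=k\ge3$. Let $q$ be a quadratic form that is non-negative on $K$ and has finitely many zero rays in $K$. Suppose that the quadratic forms on $L$ vanishing on these rays form a space of dimension at most $\delta\le k$. Then some completely positive matrix with column space $L$ has cp-rank at least $D_k-\delta$.*

*Proof.* The matrices $zz^T$, with $z$ on the zero rays, generate a cone of dimension at least $D_k-\delta$. Choose $A$ in this cone outside the finitely many subspaces spanned by fewer than $D_k-\delta$ generators. In any non-negative representation of $A$, the vectors lie in $K$ and their $q$-values sum to zero. They therefore lie on the zero rays, so $\operatorname{cpr}A\ge D_k-\delta\ge D_{k-1}$. By the Barioli–Berman bound, $A$ cannot have rank below $k$. ∎

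Let $P(w_0,w_1,x)$, $x\in\mathbb R^m$, be a positive semidefinite form that is positive definite on $w_0=w_1=0$. Let $\pi(s)$ be the minimizer of $P(1,s,\cdot)$ on $\mathbb R^m_+$, and $\psi(s)$ the minimum. Then $\pi$ is continuous and $\psi$ is convex. Consider the curve

$$\Gamma=\{(1,s,\pi(s)):|s|\le1/2\}.$$

The next proof makes this curve retrace itself, an idea familiar from exponentially long parametric paths (Murty, 1978; Mairal and Yu, 2012).

**Lemma 4.** *For each $m\ge0$, $P$ can be chosen so that the quadratic forms vanishing on $\Gamma$ form a space of dimension at most $m$. In particular, $\Gamma$ spans $\mathbb R^{m+2}$.*

*Proof.* The second claim follows from the first, since a hyperplane lies in $m+2$ independent quadrics. For $m=0$ take $P=0$. Given $P$, add a variable $u\ge0$ and put

$$P'=P(w_0,w_1-2u,x)+\Lambda(u-w_1+w_0)^2.$$

This form has the required definiteness properties. At $(w_0,w_1)=(1,s)$ its minimizer is $(\pi(s-2u),u)$, where $u=u(s)$ minimizes

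$$\psi(s-2u)+\Lambda(u-s+1)^2,\qquad u\ge0.$$

Take $\Lambda$ large. For $|s|\le1/2$ the right derivative at $u=0$ is positive, so $u(s)=0$. For $5/4\le s\le3$, comparison with $u=s-1$ gives $|u(s)-s+1|\le1/10$. On this interval $u(s)>0$, and $s-2u(s)$ passes through all of $[-1/2,1/2]$. The corresponding points of the new curve map linearly onto a set containing $\Gamma$, so they span a space of dimension at least $m+2$.

Consider the forms vanishing on the new curve for $|s|\le3$. Their restrictions to $u=0$ vanish on $\Gamma$, and so form a space of dimension at most $m$. A form with zero restriction is $u\cdot l$, where the linear form $l$ vanishes at the points with $u>0$. These $l$ form a space of dimension at most one. Replacing $w_1$ by $6w_1$ completes the induction. ∎

**Theorem 2.** *For all $k\ge3$ and $1\le c\le k-2$ there is a completely positive matrix $A$ of rank $k$ with $c(A)=c$ and $\operatorname{cpr}A=D_k-c$.*

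*Proof.* Take $P$ from Lemma 4 with $m=c-1$. Add variables $y\in\mathbb R^{k-c-1}$, of which there is at least one, and put

$$q=w_0^2-w_1^2-|y|^2+\varepsilon P(w_0,w_1,x).$$

At $(w_0,w_1)=(1,s)$ the minimum over $x\ge0$ is

$$f(s,y)=1-s^2-|y|^2+\varepsilon\psi(s).$$

If $\kappa$ is the coefficient of $w_1^2$ in $P$, then $\psi(s)-\kappa s^2$ is a minimum of affine functions. So $f$ is strictly concave for small $\varepsilon>0$. Let

$$Z=\{(1,s,\pi(s),y):|s|\le1/2,\ f(s,y)=0\}.$$

Over each point $z\in\Gamma$, the vector $y$ runs through a sphere of positive radius about the origin.

Suppose that $R=R_0(z)+y^TNz+y^TSy$ vanishes on $Z$. The symmetry $y\mapsto-y$ gives $Nz=0$ on $\Gamma$, so $N=0$. As $y^TSy$ is constant on a sphere, $S=\lambda I$. Then $R+\lambda q$ is a form in $z$ alone that vanishes on $\Gamma$. Hence the forms vanishing on $Z$ form a space of dimension at most $m+1=c$.

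Choose a finite set $Z'\subset Z$ on which the same forms vanish. It spans $\mathbb R^k$, because $c<k$. Let $K_0$ be generated by the vectors $(1,s,y)$ of the points of $Z'$, and put $K=K_0\times\mathbb R^m_+$. By strict concavity, $f$ is positive on the convex hull of the chosen points $(s,y)$, except at those points. Also $q>0$ at the non-zero points of $K$ with $w_0=0$. So $q\ge0$ on $K$, and its zero rays are those through $Z'$.

Lemma 3 gives $A$ of rank $k$ with $\operatorname{cpr}A\ge D_k-c$, and $c(A)\ge m+1=c$ by construction. Theorem 1 forces equality in both places. ∎

## 5. Sharpness for a Given Order

The matrices of Theorem 2 may have large order. To obtain (2), we index the coordinates by sets, called tiles, and use a form of the kind introduced by Motzkin and Straus (1965). Its minimizers will be nearly perfect packings. Their unused points can be moved freely, and this will determine all quadratic forms vanishing on the minimizers.

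Let $n$ be large and let $t\in\{1,2\}$. The value $t=1$ will give rank $n$, and $t=2$ rank $n-1$. Put

$$r=\tbinom{15}8=6435,\quad m=\lfloor n^{3/4}\rfloor,\quad\alpha=2m+1,\quad v=\alpha r+r-1.$$

We choose $n$ *tiles*, which are $r$-subsets of $V=\{1,\dots,v\}$, and divide them into $t$ *types*. The *waste* of a non-empty family of tiles is the size of its union minus $r$.

A *cluster* consists of 16 tiles of one type on an interval of $\binom{16}9=11440$ points. The points are labelled by the 9-subsets of $\{1,\dots,16\}$, and the $i$-th tile contains the points whose label contains $i$. Two, three and sixteen tiles of a cluster have waste 3003, 4290 and 5005, respectively. Each type receives $4r+2$ clusters, and all clusters occupy disjoint intervals.

**Lemma 5.** *For large $n$ the remaining tiles can be chosen so that:*

*(i) two tiles not in a common cluster share at most two points;*

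*(ii) if $Y\subset V$ is a union of at most $10r$ intervals, $|Y|\ge v/(100r)$ and $r$ divides $|Y|$, then $Y$ can be partitioned into tiles of any one prescribed type.*

*Proof.* Choose them independently and uniformly, at least $n/3$ of each type. Property (i) fails with probability $O(n^2v^{-3})=o(1)$.

For (ii) we use the following result (Johansson *et al.*, 2008, Cor. 2.6). Let $r$ be fixed, $r\mid u$, $u\to\infty$ and $N/(u\log u)\to\infty$. Then $N$ uniformly random $r$-subsets of a $u$-set contain a partition of it with probability tending to one.

Divide the random tiles of a type into $\lfloor\log^2v\rfloor$ batches of at least $v^{5/4}$ tiles. A tile lies in a given $Y$ with probability bounded away from zero, and is then uniform in $Y$. So each batch contains a partition of $Y$ with probability at least $1/2$. There are at most $(v+1)^{20r}$ sets $Y$, and $2(v+1)^{20r}2^{-\lfloor\log^2v\rfloor}\to0$. ∎

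Two intersecting tiles that are not in a common cluster form a *loose pair*. Put $g=1/7$ and

$$h=\frac1{\alpha+g}\quad(t=1),\qquad h=\frac1{m+g}+\frac1{m+1}\quad(t=2).$$

For large $n$ we have $h<t^2/\alpha$. For $t=2$ define $\theta$ by $h=2/\big(m+\frac1{1+\theta}\big)$. Comparing the harmonic and arithmetic means of $m+g$ and $m+1$ shows that $\theta$ tends to $3/4$ from above. So $3/4<\theta<1$.

Let $H$ be the symmetric matrix indexed by the tiles, with unit diagonal and

$$H_{TU}=\begin{cases}0&\text{for disjoint tiles},\\ 13/15&\text{for two tiles of one cluster},\\ 3/4&\text{for a loose pair of one type},\\ \theta&\text{for a loose pair of different types.}\end{cases}$$

Let $X_\sigma(x)$ be the sum of the coordinates of type $\sigma$, and let $\Delta=\{x\ge0:X_\sigma(x)=1\text{ for all }\sigma\}$. A *clique* is a family of pairwise intersecting tiles, and a *single* is a clique with one tile.

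**Lemma 6.** *The minimum of $x^THx$ on $\Delta$ is $h$. The minimizers are exactly the following vectors. Each is supported on $\alpha$ cliques with disjoint unions.*

*(a) All cliques are singles, except for one loose pair, or two cluster pairs, or one full cluster, all of one type $\tau$. If the singles of type $\tau$ have the value $\xi$, the exceptional tiles have the value $4\xi/7$, $15\xi/28$ or $\xi/14$, respectively. For $t=1$, $\xi=1/(\alpha+g)$. For $t=2$ there are $m$ cliques of type $\tau$, with $\xi=1/(m+g)$, and $m+1$ singles of the other type, with the value $1/(m+1)$.*

*(b) For $t=2$: there are $m$ singles of each type, with the value $h/2$, and one loose pair of different types, with the values $h/(2+2\theta)$.*

*Every loose pair, every two cluster pairs from different clusters of one type, and every full cluster is the exceptional part of a minimizer.*

*Proof.* Each listed exceptional part has total waste at most $r-1$. So enough points remain for the singles. Discard the surplus, cut the rest into $t$ consecutive parts of the required sizes, and apply Lemma 5(ii). The resulting vectors lie in $\Delta$ and have the value $h$.

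Now let $x$ be any minimizer, and let $x^\sigma$ be its part of type $\sigma$. The first order conditions make $(Hx)_T$ constant on the support of each $x^\sigma$. These constants are non-negative and sum to $x^THx\le h$. Hence $0\le(Hx^\sigma)_T\le h$ on the support of $x$.

Suppose that the support contains disjoint tiles $T,T'$ and a tile $U$ meeting both. For $u=e_T+e_{T'}-\frac32e_U$ we have $u^THu\le-1/4$. The vector $u'=u-\sum_\sigma X_\sigma(u)x^\sigma$ satisfies $u'^THu'\le-1/4+O(h)<0$. Since $x\pm\varepsilon u'\in\Delta$ for small $\varepsilon$, this contradicts minimality. So the support splits into cliques with disjoint unions.

Define the *mass* $\mu(C)$ of a clique by

$$1/\mu(C)=\min\Big\{y^THy:\ y\ge0\text{ supported on }C,\ \textstyle\sum_Ty_T=1\Big\}.$$

A single has mass 1, and a loose pair of one type has mass $1+g$. A set of $s$ tiles of a cluster has mass $15s/(13s+2)$, which increases from $1+g/2$ at $s=2$ to $1+g$ at $s=16$. In these cases the minimum is attained only at the uniform vector. Every clique has mass at most $4/3$, and one that is not a single or part of a cluster has waste at least $r-2$. Consequently,

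$$\mu(C)\le1+\frac37\cdot\frac{\operatorname{waste}(C)}r.$$

There are $\alpha-i$ cliques for some $i\ge0$, and their total waste is at most $ir+r-1$. If $i\ge1$, the total mass is at most $\alpha-i+\frac37(i+1)<\alpha$. The Cauchy–Schwarz inequality then gives $x^THx>t^2/\alpha>h$. So $i=0$, and the total waste is at most $r-1$.

Three tiles that are not all in one cluster have waste at least $3003+r-4$. Moreover, $3003+(r-2)$, $3003+4290$ and $3\cdot3003$ all exceed $r-1$. The cliques that are not singles, if any, therefore consist of one loose pair, one subset of a cluster, or two cluster pairs.

Suppose that each clique has only one type, and let $M_\sigma$ be the total mass of type $\sigma$. Then

$$x^THx\ge\sum_\sigma1/M_\sigma,\qquad\sum_\sigma M_\sigma\le\alpha+g.$$

For $t=2$, one type has at most $m$ cliques, and hence mass at most $m+g$. For both values of $t$ it follows that $x^THx\ge h$, with equality exactly in case (a).

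Finally, suppose that there is a loose pair of different types, with values $y_1,y_2$ and mean $y$. There are $2m$ singles, so

$$x^THx\ge\frac{(2-2y)^2}{2m}+2(1+\theta)y^2+\frac{1-\theta}2(y_1-y_2)^2\ge h.$$

Equality requires $y_1=y_2=h/(2+2\theta)$ and equal values on all singles. This is case (b). ∎

**Lemma 7.** *Let $T,T'$ be disjoint tiles of one type. Let $I$ be an interval disjoint from both, with $|I|\ge v/(40r)$ and $|I|\equiv1\pmod r$. Let $\mathcal P$ be the set of incidence vectors of the families of disjoint tiles of this type that lie in $W=I\cup T\cup T'$ and cover all but one of its points. Then $e_T-e_{T'}$ is a sum of differences of elements of $\mathcal P$.*

*Proof.* Split $I$ into a point $o$ and two intervals $I_1,I_2$ whose lengths are multiples of $r$ and at least $v/(100r)$. Put $E=T\cup T'\cup\{o\}$. For each $r$-subset $Y$ of $E$, Lemma 5(ii) gives a partition of $I_j\cup Y$, with incidence vector $p_j(Y)$. We may take $p_1(T)=p_0+e_T$ and $p_1(T')=p_0+e_{T'}$, where $p_0$ is a partition of $I_1$.

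If $Y_1$ and $Y_2$ differ by the exchange of one point, then $Y'=E\setminus(Y_1\cup Y_2)$ has $r$ points. Both $p_1(Y_1)+p_2(Y')$ and $p_1(Y_2)+p_2(Y')$ belong to $\mathcal P$. A chain of such exchanges leads from $T$ to $T'$, and the differences add up to $e_T-e_{T'}$. ∎

Let $L=\mathbb R^n$ for $t=1$, and $L=\{x:X_1(x)=X_2(x)\}$ for $t=2$. By Lemma 6, the form

$$q(x)=x^THx-hX_1(x)^2$$

is non-negative on $L\cap\mathbb R^n_+$. Its zero rays are the finitely many rays through the minimizers.

**Lemma 8.** *Let the quadratic form $R$ vanish at all minimizers. If $t=1$, then $R$ is a linear combination of the $n$ forms $x_T((Hx)_T-hX_1)$. If $t=2$, then $R$ agrees on $L$ with a multiple of $q$.*

*Proof.* We write $R$ also for the matrix and the bilinear form.

*Step 1: Independent exchanges.* Let $T,T',U,U'$ be pairwise disjoint tiles, where $T,T'$ have one type and $U,U'$ have one type. Fix any type $\tau$. The four tiles meet at most $4r$ clusters, so two clusters of type $\tau$ avoid them. Select a pair in each of these clusters.

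The four tiles and the two clusters occupy fewer than $8r$ points. We can therefore choose disjoint intervals $I,J$ avoiding them, with lengths in $[v/(40r),v/(20r)]$ and congruent to 1 modulo $r$. Let $\mathcal P,\mathcal P'$ be the sets of Lemma 7 for $I\cup T\cup T'$ and $J\cup U\cup U'$.

Outside these two regions and the two selected pairs, the number of points is congruent to $r-1-2-6006=426$ modulo $r$. Discard 426 of them. By Lemma 5(ii), partition the rest into singles, with the numbers of each type required in Lemma 6(a). We obtain minimizers

$$x^0+\xi p+\xi'p',\qquad p\in\mathcal P,\ p'\in\mathcal P',\tag{5}$$

where $x^0$ is fixed and $\xi,\xi'>0$ are the values of singles of the respective types. Taking second differences of $R$ in (5) and applying Lemma 7 gives

$$R(e_T-e_{T'},\,e_U-e_{U'})=0.\tag{6}$$

For large $n$, each type contains a tile disjoint from any bounded number of given tiles. Passing through such auxiliary tiles extends (6) to the case where only $T\cup T'$ and $U\cup U'$ are disjoint.

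*Step 2: The shape of $R$.* Fix a reference tile of each type, and let $T_0$ be the one of the type of $T$. By (6), $\lambda_{T\sigma}=R_{TU}-R_{T_0U}$ is the same for all $U$ of type $\sigma$ disjoint from $T\cup T_0$. For disjoint $T,U$, consider

$$R_{TU}-\lambda_{T,\operatorname{type}U}-\lambda_{U,\operatorname{type}T}.$$

By (6), this number is unchanged when one tile is replaced by another of the same type, as long as the two stay disjoint. It therefore depends only on the two types, and symmetrically. Adding half of it to the corresponding $\lambda$'s makes it zero. On $L$ all $X_\sigma$ coincide, so there

$$R=X_1\sum_Tl_Tx_T+\sum_Ta_Tx_T^2+\sum_{\{T,U\}}b_{TU}x_Tx_U,\tag{7}$$

where the last sum runs over pairs of distinct intersecting tiles.

*Step 3: The coefficients $l_T$ and $a_T$.* In (5), vary only $p$. A single meets no other tile of the support, so (7) and Lemma 7 give

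$$l_T\xi+a_T\xi^2=l_{T'}\xi+a_{T'}\xi^2.$$

Through an auxiliary tile, this holds for all $T,T'$ of one type.

For $t=2$, the two choices of $\tau$ give two different values of $\xi$. Hence $l_T$ and $a_T$ depend only on the type.

For $t=1$, the forms $x_T((Hx)_T-hX_1)$ have the shape (7), and they vanish at the minimizers by the first order conditions. Subtracting a combination of them makes every $l_T$ zero. Then $a_T$ is constant.

*Step 4: The clusters.* Fix $\tau$, and write $l,a,\xi$ for the values belonging to this type. At a minimizer, (7) is a sum of contributions of the cliques. Any two cluster pairs from different clusters of type $\tau$ must have the same total contribution. There are at least three such clusters, so $b_{TU}$ has one value $b$ on all cluster pairs of type $\tau$.

Two cluster pairs must also contribute as much as one full cluster and one single:

$$\frac{15}7l\xi+\frac{225}{392}(2a+b)\xi^2=\frac{15}7l\xi+\Big(\frac{16a+120b}{196}+a\Big)\xi^2.$$

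Thus $15b=26a$, and both sides equal $(2+g)(l\xi+a\xi^2)$.

For $t=1$, the equation $R=0$ now reads $(\alpha+g)a\xi^2=0$, so $a=b=0$. For $t=2$, the two choices of $\tau$ give

$$l_1+l_2+\frac{a_1}{m+g}+\frac{a_2}{m+1}=0=l_1+l_2+\frac{a_2}{m+g}+\frac{a_1}{m+1}.$$

Hence $a_1=a_2$. After subtracting $a_1q$ we have $a_1=a_2=0$, $b=0$ on all clusters, and $l_1+l_2=0$. The first term of (7) then vanishes on $L$.

In both cases only the terms of the loose pairs remain. Each loose pair is the only exceptional clique of some minimizer, so its coefficient is zero as well. ∎

**Theorem 3.** *There is a $k_0$ such that, for all $k\ge k_0$, $\Phi(k,k)=k(k-1)/2$ and $\Phi(n,k)=D_k-1$ for every $n>k$.*

*Proof.* Theorem 1 gives both upper bounds, since a non-singular matrix has $K=\mathbb R^k_+$ and $c(A)=k$. For the lower bounds, apply Lemmas 3 and 8 with $t=1$, $n=k$, $\delta=k$, and with $t=2$, $n=k+1$, $\delta=1$. Larger orders are reached by appending zero rows and columns. ∎

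The last result limits any further improvement based on the column space. Its proof combines a degeneration of cones in the spirit of Benzécri (1960) with the semicontinuity of the cp-rank (Shaked-Monderer *et al.*, 2013).

**Corollary 1.** *Let $L\subset\mathbb R^n$ be spanned by non-negative vectors and have dimension $k\ge k_0$. Then some completely positive matrix with column space $L$ has cp-rank at least $k(k-1)/2$.*

*Proof.* Take faces $\{0\}=F_0\subset F_1\subset\dots\subset F_k=K$ with $\dim F_j=j$, and a basis $e_j\in F_j\setminus F_{j-1}$. In these coordinates $K\supset\mathbb R^k_+$, and the last non-zero coordinate of each generator of $K$ is positive. Put $T_s=\operatorname{diag}(s,s^2,\dots,s^k)$. The cones $T_sK$ contain $\mathbb R^k_+$, and their normalized generators tend to coordinate vectors as $s\to\infty$.

Let $A_0$ be a non-singular $k\times k$ matrix of cp-rank $k(k-1)/2$. If it had shorter representations over $T_sK$ for arbitrarily large $s$, their vectors would be bounded. A limit would then give a shorter non-negative representation. So $T_s^{-1}A_0T_s^{-1}\in\mathrm{CP}(K)$ has the required properties for large $s$. ∎

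## 6. Illustrative Example

We illustrate Theorems 1 and 2 for $k=4$ and $c=2$. Take the octagon with the vertices

$$(s,y)=(5,0),\ (4,\pm6),\ (0,\pm10),\ (-6,\pm8),\ (-10,0).$$

Let $B$ be the $9\times8$ matrix that has, for each vertex, the column

$$\big(30-6s\pm y,\ \ 10-s\pm y,\ \ 30+s\pm3y,\ \ 20+2s\pm y,\ \ \max(s,0)\big)^T.$$

The first eight entries are the edge inequalities of the octagon. Hence $A=BB^T$ has rank four, and its cone $K$ is the product of the cone over the octagon and a half-line $x\ge0$. The Barioli–Berman bound is 9, whereas Theorem 1 gives 8.

To see that eight terms are needed, consider

$$q=100w_0^2-4w_1^2-y^2+3(x-w_1)^2.$$

At $(w_0,w_1)=(1,s)$ its minimum over $x\ge0$ is $100-y^2-s^2-3\max(s,0)^2$. This function is strictly concave and vanishes at the eight vertices. So $q\ge0$ on $K$, and its zero rays are the columns of $B$.

Five of these zeros lie on a non-degenerate conic in the hyperplane $x=0$, and five on one in the hyperplane $x=w_1$. A form vanishing on all eight is thus a multiple of $q$ on each hyperplane. The two factors agree, because $q$ is not zero on the intersection. The form is therefore a combination of $q$ and $x(x-w_1)$. Hence the eight rank 1 terms are linearly independent, and $\operatorname{cpr}A=8$.

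## 7. Conclusion

The largest cp-rank is now determined for given rank $k\ge3$ and given $c\le k-2$, and for given order and rank when $k\ge k_0$. Our construction gives only a very large $k_0$, which we have not estimated. The proof of (1) uses a non-convex maximization and does not provide a pivoting algorithm like that of Li *et al.* (2004). It also remains open whether, for large $k$, (1) is attained in every column space. Corollary 1 places the maximum for each column space between $D_k-k$ and $D_k-c$.
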